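# Learning Automata for the Minimum Weakly Connected Dominating Set in Stochastic Graphs: A Counterexample and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Akbari Torkestani and Meybodi proposed a learning automata algorithm for finding the weakly connected dominating set (WCDS) of minimum expected weight in a stochastic graph. Their main theorem asserts that the probability of converging to this set tends to one as the learning rate tends to zero. In this paper, that statement is shown to be false, already on two vertices, and a corrected statement is given a short proof. The weights are assumed to have finite means, the optimum to be unique, and each WCDS to be formed by repeated independent draws. The original algorithm has the asserted property if its limiting threshold lies below the second smallest expected weight of a WCDS. If the threshold lies above that weight, the property fails for some initial probabilities. If the threshold is changed to the mean of the two smallest average weights, the property holds on every connected graph and from every interior initial vector. The convergence proof uses only the strong law of large numbers and the conditional Borel–Cantelli lemma.

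*Keywords:* Weakly connected dominating set; stochastic graph; learning automata; reward-inaction; ε-optimality.

## 1. Introduction

Weakly connected dominating sets are used to choose cluster-heads in wireless ad hoc networks, following Chen and Liestman [1]. Akbari Torkestani and Meybodi [2] studied the case in which the vertex weights are random and their distributions unknown. Their Algorithm 1 places a two-action automaton at each vertex, and rewards a WCDS when its average weight does not exceed a dynamic threshold. Their Theorem 1 asserts that, with a sufficiently small learning rate, the algorithm converges to the optimum with probability at least $1-\varepsilon$. The argument passes through a sub-martingale claim, a Markov operator and an exponential sub-regular function. Mollakhalili Meybodi and Meybodi [3] later followed a similar plan for other sub-graph problems.

Teams of automata are known to be subject to local optima. Phansalkar et al. [4] showed, for a class of such teams, that the stable stationary points are Nash equilibria, and these need not be global optima. Estimator and pursuit algorithms, studied by Thathachar and Sastry [5] and by Rajaraman and Sastry [6], are analysed differently. A small learning rate lets every action be sampled many times, and accurate estimates then drive the probabilities monotonically to the optimum. Martin and Tilak [7] pointed out that this requires the estimates to be accurate at *all* later stages simultaneously, and they closed the gap using a vanishing learning rate. Zhang et al. [8] treated an absorbing pursuit algorithm by means of regular functions.

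**Theorem 1 of Ref. 2 cannot be proved as stated, because it is false.** This paper proves the following instead. The first three results concern the model of Secs. 2 and 3, with finite means and a unique optimum.

- The published conclusion holds for the unchanged algorithm when the optimum is the only WCDS whose expected weight is at most the limiting threshold (Theorem 1). Ties aside, this is a hypothesis that the published proof uses but its statement omits.
- After a one-line change to the threshold, the conclusion holds without that hypothesis (Corollary 1).
- Without the change, it fails from suitable initial probabilities whenever a second WCDS lies strictly below the limiting threshold (Theorem 2). This happens whenever the vertex means are positive and the optimum omits at least three vertices (Corollary 2).
- On a two-vertex graph it fails even from the uniform initial probabilities, with a failure probability bounded below independently of the learning rate (Theorem 3).

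The plan of the convergence proof is borrowed from the pursuit literature [5–7]. Here the simultaneous control of the estimates is obtained at a constant learning rate, by applying the strong law to a table of samples drawn in advance. Such tables are a standard device in bandit theory [9]. No result of Ref. 2 is used. I am not aware of an earlier correction of its theorem.

Section 2 fixes the notation, and Sec. 3 describes the algorithm and its modification. Section 4 proves the corrected theorem and its converse. Section 5 gives the two-vertex counterexample, and Sec. 6 concludes.

## 2. Preliminaries and Definitions

This section collects the definitions and the standard facts that are needed later.

### 2.1. Dominating sets

Let $G=(V,E)$ be a connected graph with $n\ge2$ vertices. A set $S\subseteq V$ is a WCDS if the edges having an endpoint in $S$ form a connected graph on all of $V$. In particular, every superset of a WCDS is a WCDS. The WCDSs of $G$ are denoted by $\omega_1,\dots,\omega_r$.

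### 2.2. Stochastic graph

Each vertex has a random weight with finite mean. Weights are sampled independently at different stages, always from the same distribution. The weight of a set is the sum of the weights of its vertices, and $\mu_j$ is the expected weight of $\omega_j$. The optimum is assumed to be unique, and the sets are numbered so that
$$\mu_1<\mu_2\le\dots\le\mu_r .$$
Uniqueness is implicit in Ref. 2, since two different sets cannot both be the limit with probability greater than $1/2$.

Without changing the law of the process, the samples may be drawn in advance. Thus $X_{j,1},X_{j,2},\dots$ are independent copies of the weight of $\omega_j$, and $X_{j,m}$ is revealed when $\omega_j$ is constructed for the $m$th time. This table is independent of the random numbers used by the automata, and its law does not depend on the learning rate.

### 2.3. Learning automata

After $k$ stages, the automaton at $v$ declares $v$ a dominator with probability $p_v(k)$. The initial vector $p(0)$ is any point of $(0,1)^V$. One simultaneous draw of all the automata produces $S\subseteq V$ with probability
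$$q_S(k)=\prod_{v\in S}p_v(k)\prod_{v\notin S}\bigl(1-p_v(k)\bigr).\tag{1}$$
Write $q_j=q_{\omega_j}$ and $Z=q_1+\dots+q_r\le1$.

Under the linear reward-inaction scheme with learning rate $a\in(0,1)$, rewarding $S$ gives
$$p(k+1)=(1-a)\,p(k)+a\,\mathbf 1_S ,\tag{2}$$
where $\mathbf 1_S$ is the indicator vector of $S$. A penalty leaves $p$ unchanged. Hence $p(k)\in(0,1)^V$ for all $k$.

### 2.4. Facts from probability

Besides the strong law of large numbers and Fatou's lemma, two textbook facts are used [10]. The second is needed only for the negative results.

*Conditional Borel–Cantelli lemma.* If $(\mathcal F_k)$ is a filtration and $A_k\in\mathcal F_k$, then almost surely on the event $\sum_k\Pr[A_{k+1}\mid\mathcal F_k]=\infty$, infinitely many $A_k$ occur.

*Maximal inequality.* A nonnegative super-martingale starting at $y$ reaches $[1,\infty)$ with probability at most $y$.

## 3. The Algorithm and Its Modification

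Fix an integer $s$ with $2\le s\le r$. Let $\overline W_j(k)$ be the average of the samples of $\omega_j$ taken in the first $k$ stages. Stage $k+1$ consists of the following steps.

**Step 1. Forming a WCDS.** The automata draw afresh until the declared dominators form a WCDS. Thus $\omega_j$ is constructed with probability $q_j(k)/Z(k)\ge q_j(k)$.

**Step 2. Reinforcement.** The weight of the constructed set $\omega_j$ is sampled. The set is rewarded according to Eq. (2) if $\overline W_j(k+1)\le T_k$, and is penalized otherwise.

**Step 3. Updating the threshold.** The new threshold $T_{k+1}$ is the mean of the $s$ smallest numbers among $\overline W_1(k+1),\dots,\overline W_r(k+1)$. Until every WCDS has been sampled, the threshold may be any function of the history.

The choice $s=r$ is Algorithm 1 of Ref. 2, with the threshold of its Eq. (6). The modification proposed here is $s=2$. It can be run on the sets constructed so far, so $r$ need not be known. The stopping rule is omitted, since the theorem concerns $k\to\infty$. The *limiting threshold* is the value obtained from exact averages:
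$$\tau=\frac{\mu_1+\dots+\mu_s}{s}>\mu_1 .\tag{3}$$

The pseudo code of Ref. 2 differs from this description in three respects.

1. It uses a strict comparison in Step 2. All the proofs below cover both comparisons.
2. It accumulates dominators over successive draws and tests only domination. Step 1 instead follows the statement in Ref. 2 that formation is repeated until a WCDS appears, together with the product formula (1) on which its analysis rests.
3. Its wording allows other interpretations of the threshold.

The counterexample of Sec. 5 covers these variants as well.

Let $\mathcal F_k$ be generated by the first $k$ stages and the *whole* table $(X_{j,m})$. The probabilities in Step 1 remain valid conditionally on $\mathcal F_k$. Let $R_k$ be the family of WCDSs that would be rewarded if constructed at stage $k+1$. Since the table is included in $\mathcal F_k$, this family is $\mathcal F_k$-measurable.

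## 4. Convergence Results

This section contains two results. The first is the corrected convergence theorem. The second shows that its hypothesis is necessary, apart from the case of equality.

**Theorem 1.** *Suppose that $\tau<\mu_2$, and fix $p(0)\in(0,1)^V$. For every $\varepsilon>0$ there is $a^*\in(0,1)$ such that, for all $a\in(0,a^*)$, the algorithm of Sec. 3 satisfies*
$$\Pr\Bigl[\lim_{k\to\infty}q_1(k)=1\Bigr]\ge1-\varepsilon .\tag{4}$$

The proof has two parts. Lemma 1 shows that the comparisons become permanently correct before the probabilities have moved far. After that, every update is a step toward $\omega_1$.

**Lemma 1.** *Fix $s$, $p(0)$ and $\varepsilon>0$, with no assumption relating $\tau$ and $\mu_2$. There is an integer $K$ such that, for each $a\le1/(2nK)$, some event $B\in\mathcal F_K$ of probability at least $1-\varepsilon$ has the following property. On $B$, for all $k\ge K$, the family $R_k$ contains every $\omega_j$ with $\mu_j<\tau$ and no $\omega_j$ with $\mu_j>\tau$.*

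**Proof.** Let $2\eta$ be the smallest nonzero value of $|\mu_j-\tau|$. By the strong law, there is an integer $M\ge1$ such that, with probability at least $1-\varepsilon/2$,
$$\Bigl|\frac{X_{j,1}+\dots+X_{j,m}}m-\mu_j\Bigr|<\eta\qquad\text{for all }j\text{ and all }m\ge M.\tag{5}$$
Put $c=\frac12\min_jq_j(0)$, choose an integer $L\ge1$ with $rM(1-c)^L\le\varepsilon/2$, and let $K=ML$. None of these numbers depends on $a$.

A stage multiplies each factor in Eq. (1) by at least $1-a$. So for $k\le K$,
$$q_j(k)\ge(1-a)^{nK}q_j(0)\ge(1-anK)\,q_j(0)\ge c .$$
Divide the first $K$ stages into $M$ blocks of length $L$. A given WCDS is absent from a given block with probability at most $(1-c)^L$. Hence, with probability at least $1-\varepsilon/2$, every WCDS is sampled at least $M$ times by stage $K$.

Let $B$ be the event that this happens and (5) holds. On $B$, from stage $K$ onward, the current average of each $\omega_j$ differs from $\mu_j$ by less than $\eta$, and so does its average after one more sample. The mean of the $s$ smallest entries of a list is the minimum of the means of its $s$-element sublists. Therefore $|T_k-\tau|<\eta$ as well. The claim follows from the choice of $\eta$. ∎

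**Proof of Theorem 1.** Take $a^*=1/(2nK)$ and the event $B$ from Lemma 1. Since $\mu_1<\tau<\mu_2$, on $B$ we have $R_k=\{\omega_1\}$ for all $k\ge K$. Each later stage therefore multiplies $p-\mathbf 1_{\omega_1}$ by $1-a$ if it constructs $\omega_1$, and leaves $p$ unchanged otherwise.

In particular $q_1(k)\ge q_1(K)>0$ for $k\ge K$. By the conditional Borel–Cantelli lemma, $\omega_1$ is constructed infinitely often, almost surely on $B$. Hence $p(k)\to\mathbf 1_{\omega_1}$ and $q_1(k)\to1$ almost surely on $B$. ∎

**Corollary 1.** *For the modified algorithm ($s=2$), the conclusion of Theorem 1 holds on every connected stochastic graph with finite means and a unique optimum, from every $p(0)\in(0,1)^V$.*

**Proof.** Here $\tau=(\mu_1+\mu_2)/2<\mu_2$. ∎

The rate $a^*$ depends on the graph, the weight distributions and $p(0)$. The value given by the proof is exponentially small in $n$, and no claim about sampling efficiency is made.

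The next theorem shows that a second WCDS below the threshold acts as a trap.

**Theorem 2.** *Suppose that $\tau>\mu_2$. For every $p(0)\in(0,1)^V$, the algorithm of Sec. 3 satisfies*
$$\limsup_{a\to0}\ \Pr\Bigl[\lim_{k\to\infty}q_1(k)=1\Bigr]\le\sum_{v\in V}\bigl|p_v(0)-\mathbf 1_{\omega_2}(v)\bigr| .$$
*In particular, the conclusion of Theorem 1 fails whenever this sum is less than one.*

For the proof, define
$$D(k)=\sum_{v\in V}\bigl|p_v(k)-\mathbf 1_{\omega_2}(v)\bigr|,\qquad Y(k)=\min\{D(k),1\}.$$

**Lemma 2.** *On the event $\omega_2\in R_k$, we have $\mathbb E[Y(k+1)\mid\mathcal F_k]\le Y(k)$, whatever the other members of $R_k$ are.*

**Proof.** This is trivial if $D(k)\ge1$, so let $D(k)<1$. Let $h(S)$ be the size of the symmetric difference of $S$ and $\omega_2$. By Eq. (2), rewarding $S$ changes $D$ by $a\,(h(S)-D(k))$. By linearity of expectation, $\sum_{S\subseteq V}q_S(k)h(S)=D(k)$. Hence
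$$\mathbb E[D(k+1)-D(k)\mid\mathcal F_k]=\frac a{Z(k)}\sum_{S\in R_k}q_S(k)\bigl(h(S)-D(k)\bigr)=-\frac a{Z(k)}\sum_{S\subseteq V,\ S\notin R_k}q_S(k)\bigl(h(S)-D(k)\bigr).$$
Every $S$ in the last sum differs from $\omega_2$, so $h(S)\ge1>D(k)$. The expected change is therefore at most zero. Since $Y(k+1)\le D(k+1)$ and $Y(k)=D(k)$, the lemma follows. ∎

**Proof of Theorem 2.** Given $\varepsilon>0$, take $K$ and $B$ from Lemma 1, with $a\le1/(2nK)$. On $B$ we have $\omega_2\in R_k$ for all $k\ge K$. By Lemma 2, $\mathbf 1_BY(k)$ is a super-martingale for $k\ge K$.

The union bound gives $1-q_2(k)\le D(k)$, so $q_1(k)\le1-q_2(k)\le Y(k)$. Also $D(K)\le D(0)+anK$. By Fatou's lemma,
$$\Pr[q_1(k)\to1]\le\varepsilon+\mathbb E[\mathbf 1_BY(K)]\le\varepsilon+D(0)+anK .$$
Let $a\to0$, and then $\varepsilon\to0$. ∎

**Corollary 2.** *Suppose that all vertex means are positive and that the unique optimum omits at least three vertices. Then $\tau>\mu_2$ for the original algorithm ($s=r$). Its convergence claim therefore fails for every $p(0)\in(0,1)^V$ with $D(0)<1$.*

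**Proof.** Take three vertices outside $\omega_1$, with means $0<m_1\le m_2\le m_3$. Adding any subset of them to $\omega_1$ gives a WCDS, so $\mu_2\le\mu_1+m_1$. The expected weights of these eight sets have mean
$$\mu_1+\tfrac12(m_1+m_2+m_3)>\mu_1+m_1\ge\mu_2 .$$
Every remaining WCDS has expected weight at least $\mu_2$. The mean over all WCDSs therefore exceeds $\mu_2$. ∎

The three benchmark graphs of Ref. 2 have positive weights, 8 to 10 vertices, and reported optima of size two. With those optima, Corollary 2 applies to all three. It concerns initial vectors near $\mathbf 1_{\omega_2}$, so it does not by itself contradict the reported simulations.

## 5. A Counterexample with Uniform Initial Probabilities

The theorem of Ref. 2 places no restriction on $p(0)$. This section shows that it is not rescued by requiring $p_v(0)=1/2$. Three interpretations of its threshold are considered:

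- **(a)** the mean of all $r$ average weights, with an unsampled set counted as zero;
- **(b)** the mean of the average weights of the distinct sets constructed so far;
- **(c)** the mean of the weights observed at all stages so far, as in Ref. 3.

In each case $T_0=n$, as in the pseudo code of Ref. 2.

**Theorem 3.** *Let $G$ be a single edge $v_1v_2$ with constant vertex weights $11$ and $12$, and let $p(0)=(\frac12,\frac12)$. Under each of (a), (b) and (c), and for every $a\in(0,1)$,*
$$\Pr\Bigl[\lim_{k\to\infty}q_1(k)=1\Bigr]\le1-\frac1{216}.$$

**Proof.** The WCDSs are $\omega_1=\{v_1\}$, $\omega_2=\{v_2\}$ and $\omega_3=V$, with weights $11$, $12$ and $23$. Formation ends at the first nonempty draw, whether or not dominators are accumulated.

Suppose the first three stages construct $\omega_1,\omega_2,\omega_3$ in this order. None is rewarded, because $T_0=2$, $T_1\le11$ and $T_2\le11.5$. This history thus has probability $1/27$ and leaves $p$ unchanged. Condition on it. For all $k\ge3$ we then have $11<T_k<23$, so $\omega_1$ is always rewarded and $\omega_3$ never is.

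Consider the auxiliary process that uses the same random numbers but, from stage 4 onward, rewards exactly $\omega_1$ and $\omega_2$. In this process $p(k)=(x_k,1-x_k)$ with $x_3=1/2$, and
$$q_1=x^2,\qquad q_2=(1-x)^2,\qquad q_3=x(1-x).$$
Its law is invariant under $x\mapsto1-x$.

*Cases (a) and (b).* Here $T_k=46/3>12$ for $k\ge3$, so the algorithm coincides with the auxiliary process. The disjoint events $x_k\to1$ and $x_k\to0$ are equally likely. The unconditional failure probability is therefore at least $\frac1{27}\cdot\frac12=\frac1{54}$.

*Case (c).* Let $N_j(k)$ count the constructions of $\omega_j$ in the auxiliary process, and put $H_k=11N_3(k)-N_1(k)$. Then $H_3=10$, and the mean observed weight is $12+H_k/k$. So the algorithm coincides with the auxiliary process as long as $H_k>0$.

By symmetry, the first exit of $x_k$ from $[\frac14,\frac34]$ is upward or downward with the same probability $u\le\frac12$. At a downward exit, $D=2x<\frac12$. Lemma 2 and the maximal inequality show that $x$ then reaches $[\frac12,1)$ with conditional probability at most $\frac12$. Hence
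$$\Pr\bigl[x_k\le\tfrac34\text{ for all }k\ge3\bigr]\ge1-u-\tfrac u2\ge\tfrac14 .\tag{6}$$

While $x_k\le\frac34$ we have $q_1\le3q_3$. The expected relative change of $(4/5)^{H_k}$ in one stage is then
$$\frac1Z\Bigl[\tfrac14\,q_1-\bigl(1-(4/5)^{11}\bigr)q_3\Bigr]\le0,$$
because $(4/5)^{11}<\frac14$. Thus $(4/5)^{H_k}$, stopped when $x_k$ first exceeds $\frac34$, is a super-martingale. By the maximal inequality, the probability that the event in (6) occurs and $H_k\le0$ for some $k\ge3$ is at most $(4/5)^{10}<\frac18$.

With conditional probability at least $\frac18$, therefore, $x_k\le\frac34$ and $H_k>0$ for all $k\ge3$. On this event the algorithm follows the auxiliary process forever, and $q_1(k)\le9/16$. The unconditional failure probability is at least $\frac1{27}\cdot\frac18=\frac1{216}$. ∎

The negative results also hold if $q_1$ is replaced by the normalized probability $q_1/Z$. In Theorem 2 we have $q_1/Z\le1-q_2\le Y$, and in Theorem 3 we have $q_1/Z\le q_1/(q_1+q_3)=x$.

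The example locates two faults in the published argument. First, Lemma 3 of Ref. 2 asserts that the expected increment of $q_1$ is nonnegative. In cases (a) and (b), after the three stages above, Eq. (2) gives
$$\mathbb E[q_1(k+1)-q_1(k)\mid\mathcal F_k]=\frac{2a\,x^2(1-x)\bigl[(2-a)x-(1-a)\bigr]}{1-x+x^2},\qquad x=x_k .$$
This is negative for $x<(1-a)/(2-a)$, which occurs with positive probability at every stage $k\ge4$.

Second, the step at Eq. (19) of Ref. 2 requires the limiting reward probability of the optimum to exceed that of every other WCDS. With exact averages, however, *every* set below $\tau$ is rewarded with probability one. Ties aside, the requirement is precisely the hypothesis $\tau<\mu_2$ of Theorem 1.

## 6. Conclusion

The convergence theorem of Ref. 2 was shown to be false as stated. In the model of Secs. 2 and 3, its conclusion holds from every interior initial vector when $\tau<\mu_2$, and fails from some interior initial vectors when $\tau>\mu_2$. Averaging only the two smallest estimates always gives $\tau<\mu_2$, and so restores the conclusion on every connected graph with finite means and a unique optimum. The convergence proof consists of one sampling lemma and a contraction, and needs no drift computation or regular functions. The boundary case $\tau=\mu_2$ and Algorithms 2–5 of Ref. 2 were not treated.

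## References

1. Y. P. Chen and A. L. Liestman, Approximating minimum size weakly-connected dominating sets for clustering mobile ad hoc networks, in *Proc. ACM MobiHoc* (2002).
2. J. Akbari Torkestani and M. R. Meybodi, Learning automata-based algorithms for finding minimum weakly connected dominating set in stochastic graphs, *Int. J. Uncertainty, Fuzziness and Knowledge-Based Systems* **18** (2010), doi:10.1142/S0218488510006775.
3. M. R. Mollakhalili Meybodi and M. R. Meybodi, Extended distributed learning automata: a new method for solving stochastic graph optimization problems, arXiv:1308.2772.
4. V. V. Phansalkar, P. S. Sastry and M. A. L. Thathachar, Absolutely expedient algorithms for learning Nash equilibria, *Proc. Indian Acad. Sci. (Math. Sci.)* **104** (1994) 279–294.
5. M. A. L. Thathachar and P. S. Sastry, A new approach to the design of reinforcement schemes for learning automata, *IEEE Trans. Systems, Man, and Cybernetics* **15** (1985) 168–175.
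6. K. Rajaraman and P. S. Sastry, Finite time analysis of the pursuit algorithm for learning automata, *IEEE Trans. Systems, Man, and Cybernetics B* **26** (1996) 590–598.
7. R. Martin and O. Tilak, On ε-optimality of the pursuit learning algorithm, *J. Appl. Probab.* **49** (2012) 795–805.
8. X. Zhang, O.-C. Granmo, B. J. Oommen and L. Jiao, A formal proof of the ε-optimality of absorbing continuous pursuit algorithms using the theory of regular functions, *Applied Intelligence* **41** (2014) 974–985.
9. T. Lattimore and C. Szepesvári, *Bandit Algorithms* (Cambridge University Press, 2020).
10. R. Durrett, *Probability: Theory and Examples*, 5th edn. (Cambridge University Press, 2019).
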